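\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\cExp}{\mathit{Exp}^{\mathit{cor}}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\cor}{\mathit{cor}}
\newcommand{\held}{\mathsf{held}}
\newcommand{\heard}{\mathsf{heard}}
\newcommand{\refuted}{\mathsf{refuted}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{Self-Correcting Gossip with One Error:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
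\maketitle

\begin{abstract}
We revisit the self-correcting gossip of Cignarale et al., with synchronous calls on a complete network, binary secrets, and at most one transmission error. We show that an agent holds exactly the values she has heard and cannot refute. This gives short proofs that knowledge of a secret implies correct belief, and that on every fair schedule all agents come to know all secrets. The further claim that on every fair schedule all agents come to know that all are experts is true for two or three agents. We refute it for four or more.
\end{abstract}

\section{Introduction}

\emph{Gossip protocols} \cite{tijdeman,baker,survey} spread the secrets of $n$ agents by means of calls in which two agents pool what they have. An agent who has collected every secret is an \emph{expert}. The epistemic study of gossip \cite{attamah,aptck,aptver} also asks what agents can infer about each other, for instance whether they become \emph{super experts}, who know that everyone is an expert \cite{super}.

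Most of this literature takes communication to be reliable. In \cite{berg} some agents are unreliable. In \cite{source}, Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan instead allow one bit to be flipped in transit, in synchronous gossip on a complete network, and let agents discard values they know to be wrong. They state two central results. The first, their Proposition~13, is that \emph{knowledge implies correct belief}: an agent who knows a secret holds its correct value and no other. It is also verified there in Lean. The second, their Proposition~19, concerns the protocol $\ANY$, which permits all calls. It says that fair executions make everyone an expert and a super expert, with correct values (items 1--4), although either goal may be met while its correct version is not (items 5 and~6).

In this work we derive the theory from one identity,
\[ \text{held}\ =\ \text{heard}\setminus\text{refuted}. \]
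With it we need not track when, or by which rule, a value is discarded. The proof of Proposition~13 in \cite{source} takes four inductions, two of them with nested case distinctions on the call and on what the callers hold or know. Ours takes two inductions with two cases each, and gives the full statement (Theorem~\ref{thm.knowledge}). Termination needs no further induction: three calls between each pair of agents suffice (Theorem~\ref{thm.any}). At two points we follow the explanations and proofs of \cite{source} rather than the letter of its definitions; see Section~\ref{sec.semantics}.

Proposition~19 cannot be proved in full, since part of it is false. We prove items 1, 3 and~5 for all $n\geq2$. Items 2 and~4, on super experts, hold for $n\leq3$ and fail for all $n\geq4$ (Theorem~\ref{thm.counter}). In \cite{source} the goal of item~4 is identified with the weaker goal that all agents know all secrets, and that version we prove for all $n$. Item~6 asserts that a counterexample exists. We give one for $n=2$ and one for $n=3$. The four-agent example in \cite{source} does not work, and we leave open whether there is one with $n\geq4$.

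Several ingredients are borrowed. Describing knowledge by an agent's view is standard \cite{fhmv}, and is done for gossip in \cite{aptck,aptver}. The statement of our Lemma~\ref{lem.flip}, with its choice of alternative state, is Lemma~12 of \cite{source}; we prove it afresh. That two agreeing observations settle a value is the usual repetition argument, and appears in \cite[Example~15]{source}. That an unseen faulty call can spoil super expertise is noted in \cite[Example~22]{source}.

\section{Gossip with at most one faulty call}

\subsection{States, language and semantics}\label{sec.semantics}

\paragraph*{Secrets and values}
Let $A$ be a set of $n\geq2$ agents. The secret of agent $b$ has two \emph{values}, $b$ and $\ov b$. For a set $X$ of values, $X^{\pm b}$ is obtained by interchanging these two. An \emph{initial distribution} $S$ gives each agent $b$ a set $S_b$, either $\{b\}$ or $\{\ov b\}$. The value in $S_b$ is \emph{correct} and the other is \emph{incorrect}. The distribution $I$ has $I_b=\{b\}$ for all $b$, and $S^{\pm b}$ is the distribution that differs from $S$ just at $b$.

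\paragraph*{Calls and states}
In a \emph{correct call} $ab$, the caller $a$ and the callee $b\neq a$ send each other the sets of values they hold. In a \emph{faulty call} $a^db$, the set $X$ sent by $a$ arrives as $X^{\pm d}$. In $ab^d$ this happens to the set sent by $b$. Such a message is \emph{corrupted in $d$}, and all other messages are \emph{intact}. A \emph{state} is a pair $w=(S,\sigma)$, where $\sigma$ is a finite sequence of calls of which at most one is faulty. We write $\epsilon$ for the empty sequence, a dot for concatenation, and $w.\kappa$ for the state $(S,\sigma.\kappa)$.

\begin{definition}[View and holding]\label{def.main}
In $(S,\epsilon)$, both the \emph{view} and the \emph{holding} $\held_a$ of agent $a$ are $S_a$. If $a$ is not involved in the call $\kappa$, then in $w.\kappa$ her view is extended by a blank and her holding is as in $w$. If she is involved and receives the set $M$, her view is extended by the triple (caller, callee, $M$), and
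\[ \held_a(w.\kappa)=(\held_a(w)\cup M)\setminus D. \]
Here a value of a secret $d$ is in $D$ iff, for every state $w'.\kappa'$ that gives $a$ the same view as $w.\kappa$, agent $d$ holds the opposite value in $w'$. We write $w\sim_a w'$ if $a$ has the same view in $w$ and $w'$.
\end{definition}

This recursion is well-founded, as the views after $m+1$ calls depend only on the views and holdings after $m$ calls.

\paragraph*{Formulas}
Formulas are built from atoms $b_a$ and $\ov b_a$ with Boolean connectives and operators $K_a$. We put $w\models b_a$ iff $b\in\held_a(w)$, and likewise for $\ov b_a$. We put $w\models K_a\varphi$ iff $w'\models\varphi$ for all $w'\sim_a w$. A formula is \emph{valid} if it is true in all states. We abbreviate $\Kv_ab:=K_ab_b\vee K_a\ov b_b$ (`$a$ knows secret $b$') and $E_A\varphi:=\bigwedge_{a\in A}K_a\varphi$.

\paragraph*{Relation to the original definitions}
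This is the semantics of \cite[Definitions~4--6]{source}. Our $D$ is the set called $**$ there. The set called $*$, of values known to be incorrect before the call, is contained in $D$ and so needs no separate removal.

The two points of interpretation are these. First, $**$ is explained and used in \cite{source} as the set of values known to be incorrect after the call, which is what we take. The printed clause considers only alternatives in which the last message is intact. Read literally, it makes $a$ drop the correct value of $b$ after $ab.ab^b$, contrary to Example~15 there. Second, the printed clauses for $\sim_a$ do not list the case of two faulty calls that look alike to $a$. The proof of Lemma~12 there treats these as indistinguishable, and so do we.

\subsection{Results for knowledge of secrets}

Let $\heard_a(w)$ be the set of values that occur in $a$'s view, that is, in $S_a$ or in a message she received. Let $\refuted_a(w)$ be the set of values that are incorrect in every $w'\sim_a w$. A correct value is never refuted, since $w\sim_a w$.

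\begin{lemma}[Heard and not refuted]\label{lem.identity}
$\held_a(w)=\heard_a(w)\setminus\refuted_a(w)$. In particular, of her own secret an agent holds just the correct value.
\end{lemma}

\begin{proof}
The second claim follows from the first, because $a$'s view starts with $S_a$. We prove the first for all states and agents by induction on the number of calls. It is clear when there are none. Equal views have equal prefixes, so $\refuted_a(w)\subseteq\refuted_a(w.\kappa)$.

If $a$ is not involved in $\kappa$, this inclusion is an equality, since any $w'\sim_a w$ can be extended by a correct call between the two agents of $\kappa$. So none of the three sets changes.

If $a$ is involved, then $D=\refuted_a(w.\kappa)$, by the second claim for the shorter states $w'$ in Definition~\ref{def.main}. Hence, using the inclusion,
\begin{align*}
\held_a(w.\kappa)&=\bigl((\heard_a(w)\setminus\refuted_a(w))\cup M\bigr)\setminus\refuted_a(w.\kappa)\\
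&=\heard_a(w.\kappa)\setminus\refuted_a(w.\kappa).\qedhere
\end{align*}
\end{proof}

We read off four facts.
\begin{itemize}
\item[(H1)] An agent's view determines her holding.
\item[(H2)] An agent holds a correct value iff she has heard it.
\item[(H3)] The atom $b_b$ is true iff $b$ is correct. So $K_ab_b$ is true iff $a$ has refuted $\ov b$. The same goes with $b$ and $\ov b$ interchanged.
\item[(H4)] If no message is corrupted in $d$, only the correct value of $d$ circulates. By (H2), which agents hold it then depends only on who called whom, in what order.
\end{itemize}

Let $\cor_b(\sigma)$ be $\sigma$ with the message corrupted in $b$, if there is one, made intact.

\begin{lemma}[Changing the secret]\label{lem.flip}
If $a$ has not heard the correct value of secret $b$ in $(S,\sigma)$, then $(S,\sigma)\sim_a(S^{\pm b},\cor_b(\sigma))$.
\end{lemma}

\begin{proof}
Let $v$ be that value. We use induction on $\sigma$, for all agents at once. The assumption implies $a\neq b$, which settles $\sigma=\epsilon$. For $\sigma=\tau.\kappa$, the two views of $a$ agree before the last call, by induction. So we only need to compare the message, if any, that she receives in that call. Let $c$ be its sender.

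If the message is corrupted in $b$, then $\tau$ has no faulty call, and by (H4)
\[ \held_c(S,\tau)^{\pm b}=\held_c(S^{\pm b},\tau). \]
These are the sets that $a$ receives in the two states.

Otherwise $c$ does not hold $v$ in $(S,\tau)$, or $a$ would hear it. By (H2), $c$ has not heard $v$. By induction and (H1), $c$ sends the same set in both states, and $\cor_b$ does not affect its transmission.
\end{proof}

\begin{theorem}[Knowledge implies correct belief]\label{thm.knowledge}
The following are valid for all $a,b\in A$:
\[ K_ab_b\to(b_b\wedge b_a\wedge\neg\ov b_a),\qquad K_a\ov b_b\to(\ov b_b\wedge\neg b_a\wedge\ov b_a). \]
\end{theorem}

\begin{proof}
Suppose $K_ab_b$. By (H3), $b$ is correct and $a$ has refuted $\ov b$, so she does not hold $\ov b$. She has heard $b$, for otherwise Lemma~\ref{lem.flip} gives an indistinguishable state in which $\ov b$ is correct. So she holds $b$, by (H2). The second formula is symmetric.
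\end{proof}

The next corollary is used in the examples, and the lemma after it gives termination.

\begin{corollary}\label{cor.single}
An agent who has heard exactly one value of a secret holds that value.
\end{corollary}

\begin{proof}
The value is correct either in the actual state or in the indistinguishable state of Lemma~\ref{lem.flip}. So it is not refuted.
\end{proof}

\begin{lemma}[Three calls]\label{lem.three}
In a state with at least three calls between $a$ and $b$, agent $a$ knows secret $b$ and holds just its correct value.
\end{lemma}

\begin{proof}
Two of the messages from $b$ to $a$ are intact, and so contain the correct value $v$ of $b$'s secret. In any state with the same view, $a$ receives the same two messages, and at least one of them is intact. So there too $b$ holds $v$, which means that $v$ is correct there. Thus $a$ has heard $v$ and refuted its opposite. Apply Lemma~\ref{lem.identity} and (H3).
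\end{proof}

\subsection{The protocol and its goals}

\paragraph*{Experts}
Agent $a$ is an \emph{expert} if she holds exactly one value of each secret, and a \emph{correct expert} if moreover these values are correct:
\begin{align*}
\Exp_a&:=\textstyle\bigwedge_{b\in A}\bigl((b_a\wedge\neg\ov b_a)\vee(\neg b_a\wedge\ov b_a)\bigr),\\
\cExp_a&:=\textstyle\bigwedge_{b\in A}\bigl((b_b\wedge b_a\wedge\neg\ov b_a)\vee(\ov b_b\wedge\neg b_a\wedge\ov b_a)\bigr).
\end{align*}
We write $\Exp_A$ and $\cExp_A$ for the conjunctions over all $a\in A$. Clearly $\cExp_A$ implies $\Exp_A$, and so $E_A\cExp_A$ implies $E_A\Exp_A$.

\paragraph*{Success}
The protocol $\ANY$ lets any agent call any other at any time. An infinite sequence of calls, at most one of them faulty, is \emph{fair} if each agent calls each other agent infinitely often. A formula $\varphi$ is \emph{reached} if, for every $S$, every fair sequence has a prefix $\sigma$ with $(S,\sigma)\models\varphi$. As in \cite{source}, $\ANY$ is
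\begin{itemize}
\item \emph{successful} if $\Exp_A$ is reached, and \emph{correct successful} if $\cExp_A$ is;
\item \emph{supersuccessful} if $E_A\Exp_A$ is reached, and \emph{correct supersuccessful} if $E_A\cExp_A$ is;
\item \emph{first-correct successful} if $\Exp_A\to\cExp_A$ is valid;
\item \emph{first-correct supersuccessful} if $E_A\Exp_A\to E_A\cExp_A$ is valid.
\end{itemize}

\subsection{Results for termination}

\begin{theorem}\label{thm.any}\
\begin{enumerate}
\item[(i)] For all $n\geq2$, $\ANY$ is successful and correct successful. Indeed, once every two agents have had three calls, $\cExp_A\wedge\bigwedge_{a,b\in A}\Kv_ab$ is true and remains true.
\item[(ii)] For $n=2,3$, $\ANY$ is supersuccessful and correct supersuccessful.
\item[(iii)] For all $n\geq2$, $\ANY$ is not first-correct successful.
\item[(iv)] For $n=2,3$, $\ANY$ is not first-correct supersuccessful.
\end{enumerate}
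\end{theorem}

\begin{proof}
(i) In a fair sequence every two agents eventually have had three calls. Apply Lemma~\ref{lem.three} for $a\neq b$, and Lemma~\ref{lem.identity} for $a=b$.

(ii) With at most three agents, a view shows which two took part in each call, since a blank can only stand for a call between the other two. So once every two agents have had three calls, this is so in every state that any agent considers possible. By (i), $E_A\cExp_A$ holds.

(iii) and (iv) are shown in Examples~\ref{ex.hub} and~\ref{ex.small}.
\end{proof}

Item (ii) does not extend to more agents, but the following weaker form does.

\begin{proposition}\label{prop.weak}
Let $n\geq2$. From some point on in any fair sequence, each agent $a$ knows that she is a correct expert, and knows that every agent holds all correct values (possibly along with an incorrect one).
\end{proposition}

\begin{proof}
Eventually $a$'s view shows three calls with every other agent, followed by two more with every other agent. Consider any state with this view. After the first group of calls, $a$ is a correct expert and remains one, by Lemma~\ref{lem.three}. One of her two later messages to an agent $b$ is intact. So $b$ hears all correct values, and holds them by (H2).
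\end{proof}

\subsection{Examples of incorrect termination and of non-termination}

\begin{example}\label{ex.hub}
Write $A=\{h,c,a_1,\dots,a_k\}$ with $k=n-2$, and put
\[ \rho=ha_1.\,\cdots.ha_k,\qquad \pi=\rho.hc.\rho,\qquad \pi'=\rho.hc^c.\rho. \]
Consider $(S,\pi')$ for any $S$. By (H4), everyone holds just the correct value of each secret other than $c$. The only message sent by $c$ is corrupted in $c$, so nobody else hears the correct value of her secret. By Corollary~\ref{cor.single}, $h$ holds the incorrect value and passes it to each $a_i$, who then holds it too. So $\Exp_A$ is true and $\cExp_A$ is false.
\end{example}

\begin{example}\label{ex.small}
Take $(I,ab^b)$ for $n=2$, and $(I,ab.ab.ab.ac^c.ab)$ for $n=3$. In both, $a$ holds an incorrect value by Corollary~\ref{cor.single}, so $E_A\cExp_A$ is false. As views show who took part in each call, $E_A\Exp_A$ follows if $\Exp_A$ holds in all states with the same participants in each call.

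For $n=2$, each agent hears exactly one value of the other's secret. For $n=3$, from the third call on $a$ and $b$ hold just the correct values of their two secrets, by Lemma~\ref{lem.three}. In the fourth call $c$ hears exactly one value of each of these. Of secret $c$, agent $a$ hears exactly one value, in the fourth call, and so does $b$, in the fifth. In both cases Corollary~\ref{cor.single} gives $\Exp_A$.
\end{example}

With four agents a blank no longer identifies the callers. The schedule $\pi$ then keeps the agents from all becoming super experts, however many correct calls follow.

\begin{theorem}\label{thm.counter}
Let $n\geq4$. Starting from $I$, no prefix of an infinite sequence of correct calls that begins with $\pi$ satisfies $E_A\Exp_A$. Since some of these sequences are fair, $\ANY$ is neither supersuccessful nor correct supersuccessful.
\end{theorem}

\begin{proof}
Before the end of $\pi$, agent $a_k$ has no value of secret $c$. At the end of $\pi$, agent $c$ considers it possible that the last call was $ha_1$, in which case $a_k$ still has none, as $k\geq2$.

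Now take a longer prefix $\pi.\tau.\kappa$. Choose an agent $z\neq c$ who is not involved in $\kappa$, and choose $b,d$ so that $z,b,c,d$ are distinct. Obtain $\tau_1$ from $\tau$ by replacing each call not involving $z$ with $cd$. Obtain $\tau_2$ from $\tau_1$ by replacing each call not involving $b$ with $cd$. We claim that
\[ (I,\pi.\tau.\kappa)\ \sim_z\ (I,\pi.\tau_1.bc^c)\ \sim_b\ (I,\pi.\tau_2.bc^c)\ \sim_b\ (I^{\pm c},\pi'.\tau_2.bc). \]

Let $V$ be the set of values that are correct under $I$. Everyone holds $V$ in $(I,\pi)$, and continues to do so while calls are correct. Agent $z$ has the same calls in the first two states, and after $\pi$ she receives $V$ in each. Agent $b$ has the same calls in the second and third states, and after $\pi$ she receives $V$ in each but the last, where she receives $V^{\pm c}$. This gives the first two links.

In the fourth state, neither $b$ nor $z$ hears the correct value $\ov c$ during $\pi'$ (Example~\ref{ex.hub}), and in $\tau_2$ they have calls only with each other. So by Lemma~\ref{lem.flip}, the view of $b$ before the last call is as in the third state. In the last call $c$ sends $V^{\pm c}$, by (H4) and Lemma~\ref{lem.identity}, and it arrives intact. This gives the third link.

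In the second state $b$ has heard both $c$ and $\ov c$. She has refuted neither, since $c$ is correct in that state and $\ov c$ in the fourth. So she holds both and is not an expert. Hence $K_z\Exp_A$ is false in the first state.
\end{proof}

\section{Discussion and conclusion}

\paragraph*{The original argument for super success}
The proof of \cite[Proposition~19]{source} argues that every finite call sequence has some extension that meets the goal. This does not imply that every fair sequence meets it. Also, the proof of \cite[Proposition~20]{source} identifies $E_A\cExp_A$ with $\bigwedge_{a,b}\Kv_ab$. But an agent who knows all secrets knows that she herself is a correct expert, and need not know this of the others. Theorems~\ref{thm.any}(i) and~\ref{thm.counter} separate the two formulas.

\paragraph*{First-correct super success}
For item~6, \cite[Example~22]{source} offers the four-agent state $(I,ab.ac.ad^d.ab.ac.bc.bd.bd.cd.cd)$. There $a$ cannot exclude that the last five calls were $bc.bc.bc.bc.bd$. In that case $b$ has heard both values of $d$. She refutes neither, because by Lemma~\ref{lem.flip} and (H4) her view is the same if we start from $I^{\pm d}$ and move the error from $ad^d$ to a final call $bd^d$. So $E_A\Exp_A$ fails in the offered state. We do not know whether $\ANY$ is first-correct supersuccessful for $n\geq4$.

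\paragraph*{Conclusion}
With at most one transmission error, agents hold what they have heard and not refuted. From this we obtained, for any number of agents, that knowledge implies correct belief and that fair gossip makes every secret known to everyone. Fairness also guarantees that all become super experts exactly when there are at most three agents.

\end{document}
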